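# Proving a corrected convergence theorem for federated split learning via one descent inequality

Claude

*Autonomous unpublished manuscript*

Federated split learning lets smart meters train a network jointly with edge servers. Li, Qin, Poor and Wang support the method with a convergence theorem consisting of two gradient bounds. However, the second bound is false under their assumptions if its distance between distributions is taken with respect to Lebesgue measure. Here we give a counterexample and a short proof of a corrected theorem. We assume fixed, smooth, lower-bounded objectives, gradient second moments bounded at all parameter values, and one unbiased, delay-free gradient step per round. The first bound holds as printed. The second holds with its printed constants whenever the measure defining the distance also obeys the gradient-moment bound, and such a measure always exists. For Robbins–Monro step sizes, the same descent inequality shows that the main model's gradient, in the layers trained on the main loss, vanishes in weighted mean square. That argument involves no activation distributions.

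---

Smart meters record the data needed for load forecasting but have too little memory to train large networks. In the scheme of Li, Qin, Poor and Wang [1], each meter trains a feature extractor on an auxiliary loss, while the remaining layers are trained on the main loss. Those layers therefore receive inputs whose distribution changes during training. The main theoretical result of ref. 1, its Theorem 2, bounds the gradients of both losses (Eqs. (15) and (16) there) and concludes that training converges.

The closest earlier analysis is that of Belilovsky, Eickenberg and Oyallon [2]. They assume that the activation distributions approach a limit with summable total-variation distances. They then transfer a moment bound to the limit, estimate the gradient bias, and apply the classical descent argument [3]. Han et al. [4] used local losses in federated split learning, and later analyses keep an assumption on the drift of the distributions [5, 6]. For a different local-learning method, Shi et al. [7, Appendix P.7] instead charge the change in the task loss to the movement of the first block. We use ideas from both approaches.

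This paper addresses two questions: which form of the theorem is true, and how little is needed to prove it? Read literally, the theorem cannot be proved, because it is false. We correct the distance in its second bound and keep every constant. Both bounds, and the convergence of the layers trained on the main loss, then follow from one inequality.

## Results

### Overall framework

Throughout, the objectives are fixed, smooth and bounded below, gradient second moments are bounded, and each round makes one unbiased step without delay (see Methods).

Smoothness bounds the weighted sum of the inner products $\langle\nabla F,g\rangle$ between the gradient of an objective $F$ and the update directions $g$, whatever those directions are. It remains to choose $F$ and evaluate one inner product.

- For the **auxiliary loss**, the inner product is on average the squared gradient norm. This gives Eq. (15) of ref. 1.
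- For the **main loss with the optimal extractor**, the Cauchy–Schwarz inequality bounds the shortfall. This gives the corrected Eq. (16).
- For the **main loss with the current extractor**, the shortfall is at most a constant times the auxiliary gradient norm, which the first case controls. This gives convergence.

### Limits of the printed statements

Multiplying all activations by a large number, and dividing by it in the next layer, does not change training. It does, however, make the Lebesgue $L^2$ distance between their densities arbitrarily small. Proposition 3 turns this observation into a counterexample to Eq. (16). It also refutes the claim that the right-hand side of Eq. (16) stays bounded.

Theorem 1 of ref. 1, on the split ratio, has two cases interchanged and a factor of 2 missing. We correct it as well.

## Discussion

The main simplification is in the proof of convergence. Parts (a) and (c) of Theorem 2 need no densities, limit distribution, optimal extractor or drift assumption. They concern the network actually being trained, whereas part (b) concerns the network with the optimal extractor inserted. Part (c) applies the idea of ref. 7 to the present stochastic iteration, and we claim no priority for that idea.

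For the two printed bounds the saving is smaller, since descent and a Cauchy–Schwarz bias estimate already underlie refs. 2 and 3. We perform the descent once and estimate the bias in one line for all admissible measures. No limit lemma is needed, because the moment assumption is read at every parameter value. The supplementary proofs of ref. 1 were not available to us, so this comparison is with the route of ref. 2, which ref. 1 cites for its assumptions.

Two limitations remain. First, the printed bounds have no terms for stale updates, multiple local steps or a moving distillation teacher, and we do not treat these effects. Second, the main loss need not become stationary in the extractor's parameters, since no update follows that gradient.

## Methods

### Efficiency-optimal model splitting

Ref. 1 models the training time at split ratio $\alpha$ by

$$
\mathcal T(\alpha)=\frac{3s|D|+2\alpha|\mathbf w|}{R}+n|D||\mathbf w|\Big[\beta a\alpha+\beta b(1-\alpha)+(1-\beta)\max\{a\alpha,\,b(1-\alpha)\}\Big].
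$$

Here $a=1/P_{sm}$, $b=K/P_{es}$, $0\le\beta\le1$, and the other parameters are positive constants. Put $c=2/(nR|D|)$.

**Theorem 1. (Split ratio, corrected):** A minimizer of $\mathcal T$ on $[\alpha_{\rm lower},\alpha_{\rm upper}]$ is

- $\alpha_{\rm lower}$, if $P_{es}>K/(c+\beta a)$;
- $\alpha_{\rm upper}$, if $P_{es}<\beta K/(c+a)$;
- otherwise, the point of the interval nearest to $\big(P_{es}/(KP_{sm})+1\big)^{-1}$.

The printed version exchanges the first two conclusions and has $c/2$ in the first threshold. See Supplementary Proof 1.

### Model training and aggregation

Write $e=\mathbf w_e$ for the extractor and $u=(\mathbf w_p,\mathbf w_r)$ for the later layers. The auxiliary model is $\mathbf w_c=(e,\mathbf w_a)$ and the main model is $\mathbf w_s=(e,u)$. Their objectives $\mathcal L_c(\mathbf w_c)$ and $\mathcal L_s(\mathbf w_s)$ are fixed, differentiable and bounded below.

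Rounds are numbered $t=1,2,\dots$, and round 1 starts from a given initial model $\mathbf w^1=\mathbf w^0$. Each meter $k$ in a cluster $A_i$ of size $K_i$ draws a fresh sample $x_k$ and takes a gradient step of size $\eta_t>0$. The edge server averages the results, and the cloud mixes the average into the global model with weight $\tau_i>0$. With $\operatorname{avg}_k=\frac1{K_i}\sum_{k\in A_i}$, this gives

$$
\begin{aligned}
\mathbf w_c^{t+1}&=\mathbf w_c^t-\tau_i\eta_t\,g_c^t, & g_c^t&=\operatorname{avg}_k\nabla\ell_{c,k}(\mathbf w_c^t,x_k),\\
u^{t+1}&=u^t-\tau_i\eta_t\,g_u^t, & g_u^t&=\operatorname{avg}_k\nabla_u\ell_{s,k}(\mathbf w_s^t,x_k).
\end{aligned}\tag{1}
$$

The cluster may be fixed, or redrawn in each round independently of the past and of the samples. As in ref. 1, cluster gradients are taken to be unbiased: at every parameter value,

$$
\mathbb E\operatorname{avg}_k\nabla\ell_{c,k}(\mathbf w_c,x_k)=\nabla\mathcal L_c(\mathbf w_c),\qquad
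\mathbb E\operatorname{avg}_k\nabla\ell_{s,k}(\mathbf w_s,x_k)=\nabla\mathcal L_s(\mathbf w_s).\tag{2}
$$

### Convergence analysis

We use the three assumptions of ref. 1.

**Assumption 1. (Smoothness):** For $F=\mathcal L_c$ and $F=\mathcal L_s$, and all $w,w'$,

$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|^2 .$$

**Assumption 2. (Second moments):** For every meter and every parameter value,

$$\mathbb E\|\nabla\ell_{c,k}(\mathbf w_c,x_k)\|^2\le G_1,\qquad \mathbb E\|\nabla\ell_{s,k}(\mathbf w_s,x_k)\|^2\le G_2 .$$

**Assumption 3. (Step sizes):** As $T\to\infty$, the sum $\Gamma_T=\sum_{t=1}^T\eta_t$ diverges and $S_T=\sum_{t=1}^T\eta_t^2$ stays bounded.

Fix an extractor $e^*$, which in ref. 1 is the optimal one. Following ref. 2, we read the objective in Eq. (16) as $\bar{\mathcal L}_s(u)=\mathcal L_s(e^*,u)$.

The main loss depends on $e$ and $x_k$ only through the activation and, if it uses one, the label. Call these $z$, and write the loss as $\ell_{s,k}(u,z)$. Given the past, let $P_k^t$ and $P_k^*$ be the laws of $z$ under $e^t$ and $e^*$. If they have densities $p_k^t$ and $p_k^*$ with respect to a measure $\nu$, set

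$$
d_{c,k}^t=\int(p_k^t-p_k^*)^2\,d\nu .\tag{3}
$$

The measure may depend on $k$, on $t$ and measurably on the past. Call it *admissible* if

$$
\int\|\nabla_u\ell_{s,k}(u^t,z)\|^2\,d\nu(z)\le G_2 .\tag{4}
$$

Condition (4) is our correction. Two choices of $\nu$ are of interest.

- **Lebesgue measure** gives the printed distance. In this case (4) is an additional hypothesis.
- **The mixture** $\nu=\frac12(P_k^t+P_k^*)$ is always admissible, by Assumption 2 at $(e^t,u^t)$ and $(e^*,u^t)$. Here $|p_k^t-p_k^*|\le2$, so $d_{c,k}^t\le2\int|p_k^t-p_k^*|\,d\nu$. Part (b) below therefore also gives the total-variation bound of ref. 2 in this setting.

**Theorem 2. (Model convergence, corrected):** Consider iteration (1) under (2) and Assumptions 1 and 2. The following hold for every $T$.

(a) The auxiliary model satisfies

$$
\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla\mathcal L_c(\mathbf w_c^t)\|^2\le B_T:=\frac{\mathcal L_c(\mathbf w_c^0)-\inf\mathcal L_c}{\tau_i}+G_1\frac L2\tau_iS_T .\tag{5}
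$$

(b) For any admissible measures,

$$
\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla\bar{\mathcal L}_s(u^t)\|^2\le\frac{\bar{\mathcal L}_s(u^0)-\inf\bar{\mathcal L}_s}{\tau_i}+G_2\Big(\sum_{t=1}^T\eta_t\,\mathbb E\operatorname{avg}_k\sqrt{d_{c,k}^t}+\frac L2\tau_iS_T\Big).\tag{6}
$$

(c) The main model with its current extractor satisfies

$$
\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla_u\mathcal L_s(\mathbf w_s^t)\|^2\le\frac{\mathcal L_s(\mathbf w_s^0)-\inf\mathcal L_s}{\tau_i}+(G_1+G_2)\frac L2\tau_iS_T+\sqrt{G_2B_T\Gamma_T}.\tag{7}
$$

Inequalities (5) and (6) are Eqs. (15) and (16) of ref. 1. We include an expectation on the distance because $e^t$ is random.

Under Assumption 3, $B_T$ is bounded. Dividing by $\Gamma_T$ shows that the weighted mean squared gradients in (5) and (7) tend to zero, at rates $O(\Gamma_T^{-1})$ and $O(\Gamma_T^{-1/2})$ respectively. The weighted mean in (6) tends to zero if, in addition, $\mathbb E\operatorname{avg}_k\sqrt{d_{c,k}^t}\to0$.

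**Proposition 3. (A correction is necessary):** There is an instance of (1) and (2), satisfying Assumptions 1–3 and with $e^*$ optimal, in which (6) fails for Lebesgue measure. In this instance both sides of (6) are unbounded as $T\to\infty$.

These results are proved in Supplementary Proofs 2 and 3.

## Supplementary Proofs

### Proof 1. Split ratio

The function $\mathcal T/(n|D||\mathbf w|)$ is continuous and piecewise linear. Its only possible corner is at $b/(a+b)=(P_{es}/(KP_{sm})+1)^{-1}$. Its slopes to the left and right of that point are

$$c+\beta a-b\ \le\ c+a-\beta b .$$

Both slopes are positive in the first case of Theorem 1, and both are negative in the second. In the remaining case, $\mathcal T$ is nonincreasing up to the corner and nondecreasing after it. ∎

### Proof 2. Model convergence

Let $\mathbb E_t$ denote expectation given the past before round $t$. By Jensen's inequality, (2) and Assumption 2,

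$$
\mathbb E\|g_c^t\|^2\le G_1,\quad \mathbb E\|g_u^t\|^2\le G_2,\quad \|\nabla\mathcal L_c\|^2\le G_1,\quad \|\nabla\mathcal L_s\|^2\le G_2 .
$$

In particular, the inner products below are integrable.

**The descent inequality.** Let $F$ be one of $\mathcal L_c$, $\bar{\mathcal L}_s$, $\mathcal L_s$. Suppose $w^{t+1}=w^t-\tau_i\eta_tg^t$ with $\mathbb E\|g^t\|^2\le G$. Assumption 1 gives

$$
\tau_i\eta_t\langle\nabla F(w^t),g^t\rangle\le F(w^t)-F(w^{t+1})+\tfrac L2\tau_i^2\eta_t^2\|g^t\|^2 .
$$

Sum over $t$, use $F(w^{T+1})\ge\inf F$, and take expectations:

$$
\sum_{t=1}^T\eta_t\,\mathbb E\langle\nabla F(w^t),g^t\rangle\le\frac{F(w^0)-\inf F}{\tau_i}+G\frac L2\tau_iS_T .\tag{8}
$$

**(a)** Take $F=\mathcal L_c$, $g^t=g_c^t$ and $G=G_1$. Since $\mathbb E_tg_c^t=\nabla\mathcal L_c(\mathbf w_c^t)$, inequality (8) is (5).

**(b)** Take $F=\bar{\mathcal L}_s$, $g^t=g_u^t$ and $G=G_2$. Put $q=\nabla\bar{\mathcal L}_s(u^t)$ and $v_k(z)=\nabla_u\ell_{s,k}(u^t,z)$. Applying (2) at $(e^*,u^t)$, and then Cauchy–Schwarz with (4) and $\|q\|^2\le G_2$, gives

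$$
\|q\|^2-\mathbb E_t\langle q,g_u^t\rangle=\mathbb E_t\operatorname{avg}_k\int\langle q,v_k\rangle\,(p_k^*-p_k^t)\,d\nu\le G_2\,\mathbb E_t\operatorname{avg}_k\sqrt{d_{c,k}^t}.
$$

Substituting in (8) gives (6).

**(c)** Take $F=\mathcal L_s$, $g^t=(g_e^t,g_u^t)$ and $G=G_1+G_2$, where $g_e^t$ is the extractor block of $g_c^t$. By (2), with all gradients evaluated at the current iterate,

$$
\mathbb E_t\langle\nabla\mathcal L_s,g^t\rangle=\|\nabla_u\mathcal L_s\|^2+\langle\nabla_e\mathcal L_s,\nabla_e\mathcal L_c\rangle\ge\|\nabla_u\mathcal L_s\|^2-\sqrt{G_2}\,\|\nabla\mathcal L_c\| .
$$

Cauchy–Schwarz and (5) give $\sum_{t\le T}\eta_t\,\mathbb E\|\nabla\mathcal L_c(\mathbf w_c^t)\|\le\sqrt{\Gamma_TB_T}$. Substituting in (8) gives (7). ∎

### Proof 3. Counterexample

Take one meter, $\tau_i=1$, and any step sizes $\eta_t\le1$ satisfying Assumption 3. Let $x$ be uniform on $[0,1]$, with label $y=x$. The extractor outputs $h=M(x+e)$, where $M>0$ is chosen below.

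Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define

$$
\ell_c=1-\cos(h/M-y)=1-\cos e,\qquad
\ell_s=\psi(h/M)(1+\sin u)=\psi(x+e)(1+\sin u),
$$

and let $\mathcal L_c,\mathcal L_s$ be their means. The losses are nonnegative and have bounded first and second derivatives in $(e,u)$. Thus (2) and Assumptions 1 and 2 hold, with positive constants independent of $M$. The extractor $e^*=0$ is optimal, and $\bar{\mathcal L}_s(u)=1+\sin u$. The main loss does not use the label, so $z=h$.

Start at $(e,u)=(\pi,0)$. Both update directions vanish for every sample, so the iterates never move. Since $\bar{\mathcal L}_s'(0)=1$, the left side of (6) equals $\Gamma_T$.

The two activation laws are uniform on disjoint intervals of length $M$, so their Lebesgue distance (3) is $2/M$. With $M=8G_2^2$, inequality (6) would read

$$
\Gamma_T\le1+\tfrac12\Gamma_T+\tfrac12G_2LS_T .
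$$

Both sides are unbounded, and the inequality fails for large $T$ by Assumption 3. ∎

The inequality can fail even when the extractor converges to $e^*$. Fix a $T$ at which it fails above, and start instead with $e$ slightly below $\pi$. The iteration $e^{t+1}=e^t-\eta_t\sin e^t$ then decreases to $0$. If the start is close enough to $\pi$, it stays above 2 for the first $T$ rounds, so both sides of (6) are unchanged.
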